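# Sharp Thresholds for Node Identifiability from Anchor Distances on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden node of a random $r$-regular graph is to be identified from its distances to $k$ random anchors. We show that the Bayes risk falls from $1$ to $0$ at $k=(\log n)/h$, where $h$ is the entropy of an explicit distance law, and that the transition is Gaussian with width $\Theta(\sqrt{\log n})$. More generally, we determine the asymptotic risk when any positional code of the hidden node is also revealed. Optimizing the anchors in advance does not change the threshold to first order. Identifying all nodes at once has a second explicit threshold, with a window of bounded width. In particular, random regular graphs have metric dimension $\Theta(\log n)$. The results hold for every fixed $r\ge3$ and use no spectral assumptions.

## I. Introduction

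Message-passing networks without node features cannot tell apart the vertices of a regular graph, because they are bounded by the 1-Weisfeiler–Lehman (1-WL) test [14]. Anchor distances and Laplacian encodings are two standard remedies. Yan, Xie, Liu and Wang [1] compare them through a localization task for Graph Neural Processes (GNPs): recover a uniform source in a random $r$-regular graph from its distances to $k$ uniform context nodes.

Their main theorem has two parts. The first states that WL-bounded models have risk at least $\frac12-o(1)$ when $k=o(\log n)$. The second states, under four assumptions, that Laplacian models succeed with constant $k$. The counting proof of the first part needs $(\operatorname{diam}G+1)^k=o(n)$, so it covers only $k=O(\log n/\log\log n)$. The conclusion of the second part cannot hold, as we explain in Section V-A.

**Motivation:** *Exactly how many distance observations identify a node, and how many of them can a positional encoding replace?*

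**Outline & Primary Contributions:** Section II reviews earlier work, Section III fixes the model, Section IV contains the theorem and its proof, and Section V discusses consequences and limits. The contributions are as follows.

1. We give an asymptotically exact formula for the Bayes risk, valid for all positional codes simultaneously. It yields the threshold, its constant and the shape of the transition.
2. We prove a matching first-order converse for arbitrary architectures and arbitrary non-adaptive anchors.
3. We locate, within a bounded window, the number of random anchors that resolve the whole graph.

## II. Literature Review

### A. Node Localization with Positional Encodings

Two sequels to [1] also reveal a quantized spectral code of the source, with $m$ coordinates and resolution $\eta$. The first [2] proves impossibility when $k\log\log n+m\log(2/\eta)\le(1-\varepsilon)\log n$. The second [3] refines the spectral term and gives sufficient conditions for success. These credit each anchor with information of order $1/\log n$, and they rely on a Gaussian surrogate or on a hypothesis about eigenvectors.

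### B. Metric Dimension of Random Graphs

A set of anchors is *resolving* if all vertices have distinct distance vectors. The metric dimension $\dim(G)$ is the least size of such a set. For random regular graphs, Mathieu and Zhou [4] show that $\log^2n$ random anchors resolve, and remark that their method gives $O(\log n\,(\log\log n)^{2+\varepsilon})$. This is the best earlier upper bound known to us.

For $G(n,p)$ with growing degree, Bollobás, Mitsche and Prałat [5] obtain a formula of the form $2\log n/\log(1/q)$ in one regime. Díaz, Hartle and Moore [6] reach degrees of order $\log n$ and use the entropy of distances for their lower bound.

### C. Limitations and Gap Analysis

For fixed degree, these works place the required number of anchors between order $\log n/\log\log n$ and order $\log n\,(\log\log n)^{2+\varepsilon}$. Closing the gap requires the joint law of distances in one fixed graph, uniformly over its vertices, at radii where balls contain a constant fraction of the graph.

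### D. Relation to Earlier Techniques

The law (2) below is the known law of the distance between two random vertices [7], [8]. Counting collisions in a breadth-first exploration follows [9], [4], and tracking undiscovered vertices against unpaired half-edges is standard [11]. Our risk bounds use the information-density method of coding theory [12], [13]. The additional ingredient is a growth law that holds for all unions of up to four balls (Proposition 3), together with the joint distance estimates derived from it.

## III. Preliminaries

### A. Graphs and Notations

Fix $r\ge3$ and put $b=r-1$. Let $G=(V,E)\sim\mathcal G_{n,r}$ be a uniform simple $r$-regular graph, with $rn$ even and $n$ large. Logarithms are natural unless a base is shown. The positive constants $c,C$ depend only on $r$ and may change between occurrences. "W.h.p." means with probability $1-o(1)$, and $\Phi$ is the standard normal distribution function.

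Write $d$ for graph distance, $B(u,t)$ for a ball, and $A^{(s)}=\{x:d(x,A)\le s\}$. With $\lambda=r/((r-2)n)$, every $t\ge0$ satisfies
$$|B(u,t)|\le\frac{rb^t-2}{r-2}\le\lambda nb^t\le3b^t. \tag{1}$$
The first inequality is an equality when the ball induces a tree.

### B. GNP Task and Positional Codes

The source $v_0$ is uniform on $V$. The learner sees $G$, anchors $\mathbf a=(a_1,\dots,a_k)$ chosen independently of $v_0$, and the labels $y_i=d(a_i,v_0)$.

A *code* is any map $\zeta$ on $V$. It may depend on $G$, as a quantized Laplacian encoding does, but not on the source or on the random anchors. The learner knows $\zeta$ and also sees $\zeta(v_0)$. Let
$$N(v)=|\{u:\zeta(u)=\zeta(v)\}|$$
be the size of the *cell* of $v$. A constant code gives the task of [1], and spectral codes give the task of [2], [3].

### C. Bayes Risk Framework

Put $\mathbf d(v)=(d(a_i,v))_{i\le k}$ and $\mathcal O(v)=(\zeta(v),\mathbf d(v))$. A deterministic decoder is correct on at most one vertex of each fibre of $\mathcal O$, and any choice within the observed fibre attains this. The least error probability is therefore [2, Lemma 1]
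$$\operatorname{Risk}(\zeta,\mathbf a)=1-|\mathcal O(V)|/n.$$
Let $\operatorname{Risk}_k(\zeta)$ be its mean over $k$ i.i.d. uniform anchors, with $G$ fixed. Adding anchors never increases the risk.

### D. Random Regular Graphs and the Distance Law

We use four standard facts.

- **(F1)** A uniform pairing of $rn$ half-edges is simple with probability bounded away from zero, and is then distributed as $\mathcal G_{n,r}$ [10].
- **(F2)** W.h.p. $G$ is connected and $\operatorname{diam}G\le2\log_bn$ [9].
- **(F3)** For fixed $L$, w.h.p. no set of at most $L$ vertices spans more edges than vertices [10].
- **(F4)** If a function $X$ of a uniform pairing of $M$ points changes by at most $K$ when two pairs are switched, then $\Pr(|X-\mathbb EX|\ge x)\le2\exp(-x^2/(MK^2))$ [10, Thm. 2.19].

For $t\in\mathbb Z$ define
$$x_t=\lambda b^t,\qquad p(t)=e^{-x_{t-1}}-e^{-x_t}, \tag{2}$$
and
$$h=-\sum_tp(t)\log p(t),\qquad\sigma^2=\sum_tp(t)(\log p(t)+h)^2,\qquad q=\sum_tp(t)^2.$$

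Let $t_*$ be the integer with $x_{t_*}\in[1,b)$. Each $p(t_*+j)$ is a positive continuous function of $x_{t_*}\in[1,b]$ and is at most $Cb^{-|j|}$. Thus $h,\sigma,q$ depend on $n$ only through the fractional part of $\log_bn$. Uniform convergence and compactness give
$$c\le h,\sigma\le C,\qquad c\le q\le1-c,\qquad\max_tp(t)\le(1-c)\sqrt q,\qquad\sum_t\sqrt{p(t)}\le C. \tag{3}$$
The last bound also controls the third absolute moment of $\log p$ under $p$.

## IV. Theoretical Analysis

### A. Main Result

**Theorem 1.** *Fix $r\ge3$, let $G\sim\mathcal G_{n,r}$, and let $k=k(n)\to\infty$.*

*(i) (Exact risk.) W.h.p., every code $\zeta$ satisfies*
$$\left|\operatorname{Risk}_k(\zeta)-\frac1n\sum_{v\in V}\Phi\!\left(\frac{\log N(v)-kh}{\sigma\sqrt k}\right)\right|\le\frac{C\log k}{\sqrt k}.$$

*(ii) (Arbitrary anchors.) Fix $\varepsilon>0$. W.h.p., uniformly over all codes $\zeta$ and all $\mathbf a\in V^k$,*
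$$\operatorname{Risk}(\zeta,\mathbf a)\ge\Pr_{v_0}\big(\log N(v_0)>(h+\varepsilon)k\big)-o(1).$$

*(iii) (All nodes.) Let $k_{\rm all}=2\log n/\log(1/q)$. The probability that $k$ i.i.d. uniform anchors resolve $G$ tends to $1$ if $k-k_{\rm all}\to+\infty$, and to $0$ if $k-k_{\rm all}\to-\infty$.*

**Corollary 2.** *Each of the following holds w.h.p.*

*(a) For a constant code and fixed $x\in\mathbb R$,*
$$k=\frac{\log n}{h}+(x+o(1))\frac{\sigma\sqrt{\log n}}{h^{3/2}}\quad\Longrightarrow\quad\operatorname{Risk}_k=\Phi(-x)+o(1).$$

*(b) Fix $\varepsilon>0$ and suppose $kh+\log Q\le(1-\varepsilon)\log n$. Then the risk is $1-o(1)$ for all anchors and all codes with at most $Q$ values.*

*(c) For any $\omega_n\to\infty$, we have $(1-o(1))(\log n)/h\le\dim(G)\le k_{\rm all}+\omega_n$.*

*(d) For a constant code, a 1-WL-bounded network of depth at most $2\log_bn$, with anchor $a_i$ marked by $(i,y_i)$, attains the Bayes risk.*

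### B. Setup and Distance Laws

A *ball union* is a nonempty union of at most four balls, with arbitrary centres and radii. If $A$ is a ball union, so is $A^{(s)}$. The following proposition is proved in Section IV-F.

**Proposition 3 (Ball growth).** *W.h.p., every ball union $A$ and every integer $s\ge0$ satisfy*
$$\left|1-\frac{|A^{(s)}|}n-\Big(1-\frac{|A|}n\Big)^{b^s}\right|\le C|A|^{-1/5}. \tag{4}$$

Since $|e^{-x}-e^{-x'}|\le|\log(x/x')|$ for $x,x'>0$, this implies
$$1-|A^{(s)}|/n=\exp(-b^s|A|/n)+O(|A|^{-1/5})\qquad\text{when }|A|\le\sqrt n. \tag{5}$$

Until Section IV-F, fix a graph satisfying (4), (F2), and (F3) for a sufficiently large constant $L$. Write $D_u=d(a,u)$, where $a$ is one uniform vertex shared by all $u$.

For an integer $1\le R\le(\log\log n)^2$, call $v$ *$R$-good* if $B(v,9R)$ induces a tree, and *$R$-bad* otherwise. Call $u,v$ *$R$-far* if $d(u,v)>6R$.

Exposing all edges meeting $B(v,9R)$ takes $O(b^{9R})$ pairings, each of which closes a cycle with probability $O(b^{9R}/n)$. The expected number of bad vertices is thus $O(b^{18R})$. For any given sequence $R\to\infty$ in this range, Markov's inequality lets us also assume that
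$$\text{at most }b^{19R}\text{ vertices are }R\text{-bad}. \tag{6}$$

**Lemma 4 (Tails).** *For all $u$, all $j\ge0$ and all $0\le\rho\le t_*$,*
$$\Pr(|D_u-t_*|\ge j)\le C(b^{-j}+n^{-1/5}),\qquad\mathbb E|D_u-t_*|^4\le C,\qquad|B(u,\rho)|\ge cb^\rho.$$

*Proof.* The lower tail follows from (1).

By connectivity, $|B(u,\rho_0)|\ge\rho_0$ for any constant $\rho_0$. Choose $\rho_0$ so that the error in (5) for this ball is at most $1/4$. Since $b^{t_*+3}\ge2n$, the radius $t_1=t_*+\rho_0+3$ satisfies $\Pr(D_u>t_1)\le e^{-2}+1/4<1/2$. Applying (4) to $B(u,t_1)$ gives
$$\Pr(D_u>t_1+j)\le2^{-b^j}+Cn^{-1/5}.$$
This proves the tail bound. The moment bound follows because $|D_u-t_*|=O(\log n)$.

Finally, (1) gives $n/2\le|B(u,t_1)|\le3b^{t_1-\rho}|B(u,\rho)|$, and $b^{t_1}\le Cn$. ∎

**Lemma 5 (Joint law).** *Let $u_1,\dots,u_m$ be pairwise $R$-far, with $m\le4$. The law of $(D_{u_i})_{i\le m}$ is within total variation distance $\delta_R=Cb^{-R/6}$ of the product of its marginals. This remains true if the marginals of any $R$-good vertices are replaced by $p$.*

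*Proof.* Put $s=t_*-2R$. For arbitrary vertices $u_i$ and integers $t_i$ with $|t_i-t_*|\le R$, the radii $t_i-s$ lie in $[R,3R]$. By (5) and Lemma 4,
$$\Pr(D_{u_i}>t_i\ \forall i)=\exp\Big(-\frac{b^s}n\Big|\bigcup_iB(u_i,t_i-s)\Big|\Big)+O(b^{-R/5}). \tag{7}$$

For pairwise far vertices the balls are disjoint, so the exponential factorizes. By the case $m=1$, its $i$th factor is $\Pr(D_{u_i}>t_i)+O(b^{-R/5})$. If $u_i$ is good, (1) shows that this factor is also $e^{-x_{t_i}}+O(b^{-R})$.

Taking differences in each coordinate, the point masses agree up to $O(b^{-R/5})$ on $(t_*-R,t_*+R]^m$. Each law puts mass $O(b^{-R})$ outside this box. The total variation distance is therefore $O(R^4b^{-R/5})=O(b^{-R/6})$. ∎

### C. Lower-Bound Tools

**Lemma 6.** *For any code, any anchors, any positive probability mass function $\nu$ on $\mathbb Z$, and any $\tau>0$,*
$$\operatorname{Risk}(\zeta,\mathbf a)\ge\Pr_{v_0}\Big(-\sum_i\log\nu(y_i)\le\log N(v_0)-\tau\Big)-e^{-\tau}.$$

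*Proof.* In a cell of size $N$, a vertex satisfying the displayed event has a distance vector of $\nu^{\otimes k}$-mass at least $e^\tau/N$. There are at most $Ne^{-\tau}$ such vectors. Summing over cells, these vertices contribute at most $ne^{-\tau}$ elements to $\mathcal O(V)$. Every other vertex contributes at most one. ∎

### D. Upper-Bound Tools

Lemma 5 does not control close pairs or pairs of bad vertices. The next two lemmas treat these.

**Lemma 7 (Uniform separation).** *All distinct $u,v$ satisfy $\Pr(D_u=D_v)\le1-c$.*

*Proof.* Let $\rho$ be a large constant and let $H$ be the subgraph induced by $A'=B(u,\rho)\cup B(v,\rho)$. By (F3), $H$ has no more edges than vertices.

Repeatedly delete vertices of degree one other than $u,v$. The remaining graph still has no more edges than vertices. Each of its components contains $u$ or $v$, so all its other vertices have degree at least two. Hence the remaining degrees of $u$ and $v$ sum to at most four. By symmetry, assume that $u$ has remaining degree at most $2<r$. Then $H$ contains a tree $T$, avoiding $u$ and $v$, that is joined to the rest of $H$ by a single edge at $u$.

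Every $x\in T$ is reached from $u$ or $v$ by a geodesic of length at most $\rho$. Such a geodesic lies in $H$ and so passes through $u$. Thus $d(u,x)=d_H(u,x)\le\rho$, and the inequality is strict if $x\in B(v,\rho)$. Vertices with $d(u,x)<\rho$ have all their neighbours in $H$. It follows that $T$ has $b^{\rho-1}$ vertices at distance $\rho$ from $u$, and none of them lies in $A=B(v,\rho)$.

Choose $s$ with $n\le b^{s+\rho}<bn$. Then $b^s|A|/n\le3b$ and $b^s(|A'|-|A|)/n\ge1/b$. By (5),
$$\Pr(D_u\le\rho+s<D_v)=\frac{|A'^{(s)}|-|A^{(s)}|}n\ge e^{-3b}(1-e^{-1/b})-C\rho^{-1/5}.$$
This is a positive constant when $\rho$ is large enough. ∎

**Lemma 8 (Square-root bound).** *If $v$ is $R$-good and $u\ne v$, then*
$$\Pr(D_u=D_v)\le(1-c)\sqrt q+Cb^{-R/6}.$$

*Proof.* If $u,v$ are far, Lemma 5 bounds the probability by $\max_tp(t)+\delta_R$, and (3) applies. Suppose instead that $j=d(u,v)\le6R$.

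*Step 1: Tree computation.* Balls of radius at most $3R$ about $u$ and $v$ overlap as they do in the infinite $r$-regular tree. There, for $i\in\{0,1\}$, the set $B(u,\rho-i)\cap B(v,\rho)$ is a ball of radius $\rho-(j+i)/2$. Its centre is a vertex if $j+i$ is even and an edge midpoint otherwise, and it is empty if the radius is negative.

A midpoint ball of radius $\ell-\frac12$ has $2(b^\ell-1)/(r-2)$ vertices. Together with (1), this shows that the intersection has size $\lambda nb^\rho w_{j+i}+O(1)$, where
$$w_{2\ell}=b^{-\ell},\qquad w_{2\ell+1}=\tfrac2r\,b^{-\ell}.$$

Put $\alpha_j=1+1/b-w_{j+1}$ and $\beta_j=2-w_j$. For $t\in(t_*-R,t_*+R]$, apply (7) at $(t-1,t)$ and at $(t,t)$ and subtract:
$$\Pr(D_u=t<D_v)=e^{-\alpha_jx_t}-e^{-\beta_jx_t}+O(b^{-R/5}).$$
The same holds with $u,v$ exchanged. Values of $t$ outside this range contribute $O(b^{-R})$ in total, both to the probabilities and to the main terms. Hence
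$$\Pr(D_u\ne D_v)=S(\alpha_j,\beta_j)+O(b^{-R/6}),\qquad S(\alpha,\beta):=2\sum_{t\in\mathbb Z}(e^{-\alpha x_t}-e^{-\beta x_t}).$$
By (2), we also have $1-q=2\sum_tp(t)e^{-x_t}=S(1+1/b,2)$. It remains to prove that $1-S(\alpha_j,\beta_j)\le\sqrt q-c$.

*Step 2: Degrees $r\ge4$.* For $j\ge1$ we have $w_j-w_{j+1}\le(b-1)/(br)$. Therefore
$$\alpha_j\le1+1/b,\qquad\beta_j-\alpha_j\ge(1-1/r)(1-1/b)\ge\tfrac34(1-1/b).$$
Write each summand of $S$ as $e^{-\alpha x}(1-e^{-(\beta-\alpha)x})$. Concavity of $1-e^{-x}$ gives $S(\alpha_j,\beta_j)\ge\frac34(1-q)$, so
$$\sqrt q-\big(1-S(\alpha_j,\beta_j)\big)\ge\tfrac14(3\sqrt q-1)(1-\sqrt q). \tag{8}$$

Choose $t$ with $z=x_{t-1}\in[2/(3b),2/3]$. The function $p(t)+p(t+1)=e^{-z}-e^{-b^2z}$ is unimodal in $z$. Since $b\ge3$, its values at the two endpoints are at least $e^{-2/9}-e^{-2}$ and $e^{-2/3}-e^{-6}$, both of which exceed $1/2$. Thus $q>1/8$. With $q\le1-c$, the right side of (8) is at least a positive constant.

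*Step 3: Degree $r=3$.* We have $S(\alpha,\beta)=2\int_\alpha^\beta g(z)\,dz/z$, where $g(z)=\sum_tzx_te^{-zx_t}$. Apply Poisson summation to $y\mapsto2^y\exp(-2^y)$ and use $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh(\pi y)$. This gives
$$|g(z)\log2-1|\le2\sum_{\ell\ge1}\big|\Gamma(1+2\pi\mathrm i\ell/\log2)\big|<10^{-4}.$$
So $S(\alpha,\beta)$ equals $2\log_2(\beta/\alpha)$ up to a relative error of $10^{-4}$. In particular, $|q-\log_2(9/8)|<10^{-4}$, and $\sqrt q>0.41$.

For odd $j$, we have $\beta_j/\alpha_j=4/3$. For even $j$, we have $w_j\le1/2$, so $\beta_j/\alpha_j=(2-w_j)/(\frac32-\frac23w_j)\ge9/7$. Since $2\log_2(9/7)>0.725$, in both cases $1-S(\alpha_j,\beta_j)<0.28$. ∎

### E. Proof of Theorem 1

**Part (i).** Write $z_v=(\log N(v)-kh)/(\sigma\sqrt k)$.

Suppose first that $k>C_1\log n$ for a large constant $C_1$. Lemma 7 gives $\operatorname{Risk}_k\le n(1-c)^k\le e^{-ck/2}$, and every $z_v$ is at most $-c\sqrt k$. The claim follows in this case.

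Now assume $k\le C_1\log n$. Take $R=\lceil60\log_bk\rceil$, so that $\delta_R=O(k^{-10})$. By (6), the source is bad with probability at most $1/k$.

*Step 1: Normal approximation.* Given $v_0=v$ with $v$ good, the labels are i.i.d., with law within $\delta_R$ of $p$. Put $I=-\sum_i\log p(y_i)$. By (3) and the Berry–Esseen theorem,
$$\Pr\big(I\le\log N(v)\pm\log k\big)=\Phi(z_v)+O\big(\log k/\sqrt k\big). \tag{9}$$
Apply Lemma 6 with $\nu=p$ and $\tau=\log k$, and average over the anchors. This proves the required lower bound on the risk.

*Step 2: Typical labels.* The risk is at most the probability that some $u\ne v_0$ has $\mathcal O(u)=\mathcal O(v_0)$. Fix a good source $v$, and let
$$\mathcal T=\Big\{\mathbf y\in\mathbb Z^k:\ \min_ip(y_i)\ge k^{-3},\quad\prod_ip(y_i)\le\frac1{kN(v)}\Big\}.$$
By (3), the $p$-mass of $\{t:p(t)<k^{-3}\}$ is at most $Ck^{-3/2}$. Together with (9), this gives
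$$\Pr(\mathbf d(v)\notin\mathcal T)\le\Phi(z_v)+O(\log k/\sqrt k).$$

*Step 3: Competing vertices.* If $u$ is good and far from $v$, Lemma 5 yields
$$\Pr\big(\mathbf d(u)=\mathbf d(v)\in\mathcal T\big)\le\sum_{\mathbf y\in\mathcal T}\prod_i\big(p(y_i)^2+\delta_R\big)\le\frac{(1+k^6\delta_R)^k}{kN(v)}\le\frac2{kN(v)}.$$
Such vertices in the cell of $v$ contribute at most $2/k$ in total. At most $b^{19R}+3b^{6R}=k^{O(1)}$ vertices are bad or not far from $v$. By Lemma 7, they contribute at most $k^{O(1)}(1-c)^k$.

This proves the upper bound. None of the conditions imposed on $G$ involves $\zeta$, so the estimate holds for all codes at once.

**Part (ii).** In this part, constants may depend on $\varepsilon$. We may assume $k\le(\log n)/h$, since otherwise the probability in the statement is zero. We may also assume that the anchors are distinct, since replacing a repeated anchor by a new vertex cannot increase the risk.

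Take $R=\lfloor(\log_bk)/38\rfloor$, which tends to infinity. By (6), at most $\sqrt k$ anchors are bad. By (1), each anchor is far from all but at most $3\sqrt k$ anchors. Define
$$\nu(t)=e^{-\varepsilon/4}p(t)+\tfrac13(1-e^{-\varepsilon/4})\,2^{-|t-t_*|},\qquad\ell(t)=-\log\nu(t).$$
Then $0\le\ell(t)\le C(1+|t-t_*|)$ and $\sum_tp(t)\ell(t)\le h+\varepsilon/4$.

Distance is symmetric and $v_0$ is uniform, so $(y_i)_i$ has the law of $(D_{a_i})_i$. By Lemma 4, the variables $\ell(y_i)$ have bounded fourth moments. For laws $\mu,\mu'$ at total variation distance $\delta$, Cauchy–Schwarz gives
$$|\mathbb E_\mu f-\mathbb E_{\mu'}f|\le\sqrt{2\delta\,(\mathbb E_\mu f^2+\mathbb E_{\mu'}f^2)}.$$
Lemma 5 therefore shows that $\mathbb E\ell(y_i)\le h+\varepsilon/4+o(1)$ for good anchors, and that $\operatorname{Cov}(\ell(y_i),\ell(y_j))=o(1)$ for far pairs. All other means and covariances are bounded.

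Consequently, $\sum_i\ell(y_i)$ has mean at most $(h+\varepsilon/4+o(1))k$ and variance $o(k^2)$, uniformly in $\mathbf a$. By Chebyshev's inequality, it is at most $(h+\varepsilon/2)k$ with probability $1-o(1)$. Lemma 6 with $\tau=\varepsilon k/2$ gives the claim.

**Part (iii).** By monotonicity in $k$, we may assume $|k-k_{\rm all}|\le\log\log n$. Then $k=\Theta(\log n)$, and $\Lambda:=n^2q^k=q^{k-k_{\rm all}}$ is $n^{o(1)}$. Take $R=\lceil60\log_bk\rceil$. Say that a pair *collides* if its two distance vectors agree.

*Above the threshold,* $\Lambda\to0$. We bound the expected number of collisions in three classes.

- Far pairs of good vertices contribute at most $n^2(q+\delta_R)^k=(1+o(1))\Lambda$.
- There are $n^{1+o(1)}$ other pairs containing a good vertex. By Lemma 8, they contribute at most $n^{1+o(1)}q^{k/2}(1-c)^k=n^{o(1)}\sqrt\Lambda\,(1-c)^k=o(1)$.
- There are $n^{o(1)}$ pairs of bad vertices. By Lemma 7, they contribute $o(1)$.

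Thus w.h.p. no pair collides.

*Below the threshold,* $\Lambda\to\infty$. Put $q_3=\sum_tp(t)^3$. Jensen's inequality and (3) give $q^2\le q_3\le(1-c_0)q^{3/2}$ for some constant $c_0>0$. Fix a constant $R_0$ with $\delta_{R_0}\le c_0q^{3/2}/2$.

Greedily choose a set $W$ of $\Theta(n)$ vertices that are $R$-good and pairwise $R_0$-far. Let $Z$ count collisions among the $\Theta(n^2)$ pairs in $W$ that are $R$-far. By Lemma 5, each such pair collides with probability $(1+o(1))q^k$. Hence $\mathbb EZ=\Theta(\Lambda)\to\infty$.

Expand $\mathbb EZ^2$ over ordered choices of two pairs. Identical pairs contribute $\mathbb EZ$. Choices with four pairwise $R$-far vertices contribute at most $(1+o(1))(\mathbb EZ)^2$, by Lemma 5.

There are $n^{3+o(1)}$ remaining choices, each with three or four distinct vertices of $W$. By Lemma 5 at scale $R_0$, a single anchor separates neither pair with probability at most $q_3+\delta_{R_0}$. These choices contribute at most
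$$n^{3+o(1)}q^{3k/2}(1-c_0/2)^k=n^{o(1)}\Lambda^{3/2}(1-c_0/2)^k=o(1).$$
So $\operatorname{Var}Z=o((\mathbb EZ)^2)$, and $Z>0$ w.h.p. ∎

**Proof of Corollary 2.** Part (a) is Theorem 1(i) with $N\equiv n$.

For (b), add $\lfloor\varepsilon\log n/(2h)\rfloor$ anchors, so that $k\to\infty$ and $kh+\log Q\le(1-\varepsilon/2)\log n$. For a sufficiently small constant $\varepsilon'>0$,
$$\Pr\big(\log N(v_0)\le(h+\varepsilon')k\big)\le Qe^{(h+\varepsilon')k}/n\le n^{-\varepsilon/4}.$$
Now apply Theorem 1(ii).

Part (c) follows from (b) with $Q=1$ and from Theorem 1(iii), since a resolving set has risk zero.

For (d), let each node store the marks it has received, with the round in which each first arrived, and pass them to its neighbours. This is a permutation-invariant message-passing rule. After $\operatorname{diam}G$ rounds, node $u$ knows every triple $(i,y_i,d(u,a_i))$ and can test whether $\mathbf d(u)=\mathbf y$. Choosing uniformly among the nodes that pass is Bayes optimal. ∎

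### F. Quantitative Ball Growth (Proof of Proposition 3)

Let $F(\theta)=1-(1-\theta)^b$. We first prove that, w.h.p., every ball union satisfies
$$\big|\,|A^{(1)}|-nF(|A|/n)\big|\le K|A|^{3/4}, \tag{10}$$
where $K$ depends only on $r$. By (F1), we may work in the pairing model.

There are $O(n^8)$ choices of $m\le4$ distinct centres $u_i$ and radii $s_i\le n$. Fix one, with union $A$. Initially only the centres are *discovered*. A step takes an unpaired half-edge at a discovered vertex, reveals its uniformly random partner, and declares the partner's vertex discovered. The exploration has two stages.

1. Explore breadth-first from each centre in turn, reusing known edges, until all half-edges at $\bigcup_iB(u_i,s_i-1)$ are paired. The discovered set is then $A$.
2. Pair all remaining half-edges at $A$. The discovered set is then $A^{(1)}$.

*Step 1: Sets with $|A|\le n^{3/4}$.* Let $X$ count the steps whose partner was at an already discovered vertex, and let $e(A)$ be the number of edges inside $A$. There are $r|A|-e(A)$ steps in total, so
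$$|A^{(1)}|=m+r|A|-e(A)-X,\qquad|A|-m\le e(A)\le|A|-m+X.$$
Hence $\big||A^{(1)}|-b|A|\big|\le2X+8$.

Fix an integer $1\le x\le n^{3/4}$. Each of the first $rx$ steps is counted by $X$ with conditional probability at most $Cx/n$. With $\ell=\lceil160x^{3/4}\rceil$,
$$\Pr(|A|=x,\ X\ge\ell)\le\binom{rx}{\ell}\Big(\frac{Cx}n\Big)^\ell\le\Big(\frac{Cx^2}{n\ell}\Big)^\ell\le(Cn^{-1/16})^{160}=O(n^{-10}).$$
Take a union bound over $x$, the centres and the radii. Since $nF(x/n)=bx+O(x^2/n)$ and $x^2/n\le x^{3/4}$, this proves (10) for these sets.

*Step 2: An invariant of the exploration.* Each estimate in Steps 2 and 3 fails with probability at most $e^{-c\log^2n}$, so all hold simultaneously w.h.p.

After $j$ steps, let $M_j=rn-2j$ be the number of unpaired half-edges and $U_j$ the number of undiscovered vertices. Put $f(M)=n(M/(rn))^{r/2}$. Both $U_j$ and $f(M_j)$ lie in $[0,M_j/r]$. We claim that, throughout the exploration,
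$$U_j=f(M_j)+O(\sqrt n\log n). \tag{11}$$

This is immediate when $M_j<2r$. Otherwise put $\kappa_j=1-r/(M_j-1)\in[0,1]$. The next step discovers a vertex with probability $rU_j/(M_j-1)$, so
$$U_{j+1}=\kappa_jU_j+\xi_{j+1},$$
where the $\xi_j$ are martingale differences bounded by $1$. Set them to zero after the exploration ends. Taylor expansion gives $f(M_{j+1})=\kappa_jf(M_j)+O(1/M_j)$.

Therefore $U_j-f(M_j)$ is a sum of the $\xi_i$, $i\le j$, with deterministic weights in $[0,1]$, plus $O(\log n)$. Azuma's inequality and a union bound over $j$ prove (11).

*Step 3: Sets with $|A|>n^{3/4}$.* Let $(M,U)$ and $(M',U')$ be the counts after the first and second stages. If $M=0$, then $A=V$ and (10) is trivial, so assume $M>0$.

Given the first stage, the remaining pairing is uniform. The number $M'$ counts those of the $rU$ half-edges outside $A$ whose partners are also outside $A$. Its conditional mean is
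$$\frac{rU(rU-1)}{M-1}=\frac{(rU)^2}M+O(1),$$
and a switching changes it by at most $4$. Put $z=M/(rn)$ and $\eta=n^{-1/2}\log n$. By (F4) and (11),
$$\frac{M'}{rn}=\frac{(U/n)^2}z+O(\eta)=z^b+O(\eta).$$
The second equality is uniform in $z$, because $U/n$ and $z^{r/2}$ are both at most $z$. Applying (11) at the end of each stage now gives
$$U'/n=z^{br/2}+O(\eta)=(U/n)^b+O(\eta).$$
Since $U=n-|A|$, $U'=n-|A^{(1)}|$ and $n\eta\le n^{9/16}\le|A|^{3/4}$, this completes the proof of (10).

*Step 4: Iteration.* Assume (10) and (F2). If $|A|<(4K)^4$, then (4) holds after enlarging $C$, so assume $|A|\ge(4K)^4$.

Put $\theta_j=|A^{(j)}|/n$. The iterate $F^{\circ\ell}(\theta)=1-(1-\theta)^{b^\ell}$ is increasing and concave, and vanishes at $0$. Its derivative on $[\theta_j,1]$ is therefore at most $1/\theta_j$. Both $\theta_{j+1}$ and $F(\theta_j)$ lie in this interval. Telescoping and (10) give
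$$|\theta_s-F^{\circ s}(\theta_0)|\le\sum_{j<s}\frac{|\theta_{j+1}-F(\theta_j)|}{\theta_j}\le K\sum_{j:\,\theta_j<1}(n\theta_j)^{-1/4}.$$

When $\theta_j\le1/2$, we have $F(\theta_j)\ge3\theta_j/2$, so (10) gives $\theta_{j+1}\ge5\theta_j/4$. These terms sum to $O(|A|^{-1/4})$. By (F2), there are $O(\log n)$ further terms, each $O(n^{-1/4})$. The total is $O(|A|^{-1/5})$, which proves (4). ∎

## V. Conclusions and Limitations

On a random regular graph, each anchor supplies asymptotically $h$ nats of information about the source until the source is determined. A positional code affects the asymptotic risk only through the sizes of its cells. For cubic graphs, $h\approx1.96$ and $q\approx0.170$. Thus about $0.51\log n$ random anchors identify a typical node, and about $1.13\log n$ identify every node.

### A. Technical Discussions

Corollary 2(b) strengthens Theorem 1(i) of [1] in three ways. It raises the risk from $\frac12$ to $1$, it extends the range of $k$ to the true threshold, and it covers every decoder and every non-adaptive choice of anchors. It also replaces the term $k\log\log n$ in the impossibility condition of [2] by the sharp term $kh$.

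The constant-shot conclusion of Theorem 1(ii) of [1] is false for the task defined there. A Laplacian encoding is computed from $G$, so a model that is not told the source's own code is a decoder for the constant code. For bounded $k$, its risk tends to $1$, as the counting arguments of [1], [2] already imply. Step 3 of the proof in [1] needs a reconstruction error below a separation of size $n^{-\beta}$, but the error bound available there is only $o(1)$. By Corollary 2(d), message passing with marked anchors and logarithmic depth is already optimal. Spectral information lowers the Bayes risk only when the source's code is observed, and Theorem 1(i) measures that gain.

### B. Existing Limitations

The results are asymptotic and concern fixed degree, exact distances and non-adaptive anchors. We report no experiments. Theorem 1(i) applies to actual Laplacian codes, whose cell sizes can be computed from the graph, but we do not derive asymptotics for those sizes. The metric dimension is determined up to a constant factor only.

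### C. Future Extensions

Natural next questions are the leading constant of the metric dimension, the threshold for adaptive or noisy queries, and the analogue of Proposition 3 for irregular degree sequences.
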